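# THE DICKMAN KERNEL AND THE RANGE OF EFFICIENCY OF KERNEL ENTROPY ESTIMATION FOR POSITIVE PERIODIC DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $s$-Hölder density $f$ on the $p$-dimensional torus that is bounded away from zero, we study the entropy estimator $\hat I=-\int\log\hat f\,dF_n$. Here $F_n$ is the empirical distribution and $\hat f$ is a kernel estimate with a fixed kernel and a nonrandom bandwidth $h\to0$. Joe (1989) removed the bias term of order $(nh^p)^{-1}$ by the choice of kernel, and obtained the root-$n$ rate for $p\le4$ with four derivatives. We give an explicit probability density, built from Dickman's function, that removes all the terms $(nh^p)^{-j}$ at once. Up to scale and rearrangement it is the only real kernel that does so. With it, $\hat I$ is efficient whenever $p\le7$ and $s>p/4$. For $p\ge8$, no nonnegative kernel gives the root-$n$ rate uniformly over a Hölder ball. With a truncated $\log|\hat f|$ in place of $\log\hat f$, uniform efficiency for $p\ge8$ is attainable by a real kernel if and only if $s>p/2-1$, and by a complex kernel if and only if $s>p/4$. The best exponent of convergence is found for each type of kernel.

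*Key words and phrases:* Entropy, kernel density estimation, bias reduction, Dickman function, efficiency.

## 1. Introduction

The subject of this paper is the estimation of the entropy $I(f)=-\int f\log f\,d\mu$ of a $p$-variate density by
$$\hat I=-n^{-1}\sum_{i=1}^n\log\hat f(X_i),$$
where $\mu$ is Lebesgue measure and $\hat f$ is a density estimate with kernel $k$ and bandwidth $h$. This estimator needs no numerical integration, sample splitting or estimated correction. We ask how accurate it can be made by the choice of $k$ and $h$ alone.

The question comes from Joe (1989). He assumed four derivatives, worked on a set where $f$ is bounded below, and neglected a boundary term. He found non-unimodal kernels for which the bias term of order $(nh^p)^{-1}$ vanishes, and obtained the root-$n$ rate for $p\le4$. His bias still contains terms of orders $(nh^p)^{-2}$ and $h^4$, which cannot both be $o(n^{-1/2})$ when $p\ge6$. He argued that no density kernel removes the second order term together with the first.

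Hall and Morton (1993) studied the effects of tails and dimension on estimators of this kind. For $s$-Hölder densities bounded away from zero, Kandasamy et al. (2015) proved that the leave-one-out version has root mean squared error $O(n^{-2s/(2s+p)}+n^{-1/2})$, which is root-$n$ for $s\ge p/2$. This is the best earlier bound for general $s$ and $p$ that we know for the estimator. The results for the kernel ensembles of Moon et al. (2018) and the weighted nearest neighbour estimators of Berrett et al. (2019) require $s>p/2$; the latter allow unbounded support. No estimator has the root-$n$ rate for $s<p/4$ (Birgé and Massart (1995)). Efficiency for $s>p/4$ is attained by estimators with an explicit quadratic correction (Laurent (1996)). The rates are different when $f$ may vanish (Han et al. (2020)).

We work with Hölder densities bounded away from zero on the torus, where the boundary term neglected by Joe is exactly zero. The results are as follows.

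1. The obstruction found by Joe disappears when an omitted term is restored. The conditions for removing all the powers of $(nh^p)^{-1}$ amount to one differential equation. Its solution is an explicit nonnegative kernel.

2. With this kernel, $\hat I$ is efficient for $p\le7$ and every $s>p/4$, with a bandwidth that does not depend on $s$. The uncorrected estimator therefore reaches the smoothness threshold that applies to all estimators.

3. Dimension seven is the limit for fixed nonnegative kernels with nonrandom bandwidths. For $p\ge8$, the exact condition for uniform efficiency is $s>p/2-1$ with real kernels and $s>p/4$ with complex kernels.

We also show that the new kernel removes the powers of $(nh^p)^{-1}$ in Joe's original setting on $\mathbb R^p$.

An integral for the mean of $\hat I$ is derived in Section 2, and the kernels are constructed in Section 3. Upper bounds are proved in Section 4. Section 5 contains the lower bounds and the final classification, Theorem 5.2.

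## 2. Representation of the kernel estimator

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb T^p=\mathbb R^p/\mathbb Z^p$. For $s>0$ and $r=\lceil s\rceil-1$, let $\|g\|_{(s)}$ be the sum of the supremum norms of the partial derivatives of $g$ of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. The following assumptions are in force unless stated otherwise.

A. $f$ belongs to the set $\mathcal F$ of densities with $f\ge1/M$ and $\|f\|_{(s)}\le M$, where $M>1$.

B. The kernel is a Borel function $k:\mathbb R^p\to\mathbb C$ that does not depend on $n$. It vanishes outside a cube $V$ centred at the origin, $\int k=1$, and $\int_Ve^{a|k|}<\infty$ for some $a>0$.

C. The bandwidth $h=h_n$ is nonrandom and tends to zero.

Write
$$k_h(v)=h^{-p}k(v/h),\qquad \hat f(x)=n^{-1}\sum_ik_h(x-X_i),\qquad \lambda=nh^p,\qquad c=k(0),\qquad K_r=\int k^r.$$
The single value $c$ matters, because it is the weight that an observation gives to itself. The choice $c=0$ is the leave-one-out method with divisor $n$.

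To cover all kernels by one formula, fix $\delta>0$, put $G(z)=\log\max(|z|,\delta)$, and define
$$\hat I=-n^{-1}\sum_i\log\max\{|\hat f(X_i)|,\delta/\lambda\}=\log\lambda-n^{-1}\sum_iG(\lambda\hat f(X_i)).\tag{2.1}$$
If $k\ge0$ and $\delta\le c$, the truncation is never active and (2.1) is Joe's estimator.

Let $I^*=-n^{-1}\sum_i\log f(X_i)$. We call $\hat I$ *efficient* if $n\sup_{\mathcal F}E(\hat I-I^*)^2\to0$. In that case $n^{1/2}(\hat I-I)$ is asymptotically normal, and its second moment tends to the information bound $\operatorname{Var}\log f(X_1)$.

Below, $C$ and $\eta$ are positive constants that may change from line to line and do not depend on $n$, $h$ or $f\in\mathcal F$. Except in Theorems 5.1 and 5.2, bounds are asserted for $h$ sufficiently small and $\lambda$ sufficiently large. The inequalities of Bernstein, Rosenthal and Efron–Stein can be found in Boucheron et al. (2013).

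Fix $L>1$, and let $w:V\to[0,L]$ satisfy $\operatorname{Re}\int kw\ge1/L$. Consider $n-1$ independent trials. Each produces a point $v\in V$ with sub-probability density $h^pw(v)$, and otherwise produces nothing. Let $Y$ be $c$ plus the sum of $k(v)$ over the points produced.

Given $X_1=x$, the variable $\lambda\hat f(X_1)$ has the law of $Y$ with $w(v)=f(x-hv)$, and we may take $L=2M$. Put
$$\Phi_w(t)=\int(1-e^{-tk})w\,d\mu,\qquad\Phi(t)=\int(1-e^{-tk})\,d\mu .$$
By Assumption B, these functions are analytic near zero, and $\Phi_w(t)=t\int kw+O(t^2)$ uniformly in $w$.

**LEMMA 2.1.** *Fix a sufficiently small $\varepsilon>0$, and let*
$$R(z)=G(z)-\log\lambda-\operatorname{Re}\int_0^\varepsilon(e^{-\lambda t}-e^{-zt})\frac{dt}t .$$
*Then $ER(Y)^2\le Ce^{-\eta\lambda}$ uniformly in $w$, and*
$$\log\lambda-EG(Y)=\operatorname{Re}\int_0^\varepsilon\Big[e^{-ct}\{1-h^p\Phi_w(t)\}^{n-1}-e^{-\lambda t}\Big]\frac{dt}t-ER(Y).\tag{2.2}$$

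PROOF. Independence gives $Ee^{-tY}=e^{-ct}\{1-h^p\Phi_w(t)\}^{n-1}$. The same formula for $\operatorname{Re}k$ shows that, if $\varepsilon$ is small,
$$Ee^{-t\operatorname{Re}Y}\le Ce^{-\lambda t/(2L)},\qquad0\le t\le8\varepsilon .$$
Hence the event $\{\operatorname{Re}Y<\lambda/(4L)\}$ has probability at most $Ce^{-\eta\lambda}$. Outside this event $|R(Y)|\le Ce^{-\eta\lambda}$, by Frullani's formula
$$\log z-\log\lambda=\int_0^\infty(e^{-\lambda t}-e^{-zt})\frac{dt}t,\qquad\operatorname{Re}z>0.$$

For every $z$ we have $|R(z)|\le C(\lambda+|z|)(1+e^{-\varepsilon\operatorname{Re}z})$. Rosenthal's inequality gives $E|Y|^8\le C\lambda^8$, so $ER(Y)^4\le C\lambda^4$. The Cauchy–Schwarz inequality on the exceptional event now proves the bound. Formula (2.2) follows from Fubini's theorem. ∎

The next lemma says that the order of a smoothing error doubles when it is integrated against a smooth function. This device is familiar from the estimation of $\int f^2$; see Giné and Nickl (2008).

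**LEMMA 2.2.** *Let $j$ be integrable and supported in $V$, with $\int jq=0$ for all polynomials $q$ of degree less than $\ell$. Suppose that $\ell>2s$, or that $\ell=4$ and $s=2$. Then*
$$\|j_h*g\|_\infty\le C\|j\|_1h^s\|g\|_{(s)},\qquad\Big|\int\tilde g\,(j_h*g)\Big|\le C\|j\|_1h^{2s}\|g\|_{(s)}\|\tilde g\|_{(s)} .$$

PROOF. The first bound is Taylor's theorem. For the second, the Fourier coefficient of $j_h$ at $\omega\in\mathbb Z^p$ has modulus at most $C\|j\|_1\min(1,|h\omega|^\ell)$. By Jackson's approximation theorem, the Fourier coefficients of $g$ satisfy $\sum_{|\omega|\ge N}|g_\omega|^2\le CN^{-2s}\|g\|_{(s)}^2$, and likewise for $\tilde g$.

If $\ell>2s$, apply Parseval's identity and the Cauchy–Schwarz inequality on dyadic shells, and use
$$\sum_{i\ge0}\min\{1,(2^ih)^\ell\}\,2^{-2is}\le Ch^{2s}.$$
If $\ell=4$ and $s=2$, use $\sum|\omega|^4|g_\omega|^2\le C\|g\|_{(2)}^2$ instead. ∎

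## 3. Choice of the kernel

The logarithm of $\{1-h^p\Phi_w(t)\}^{n-1}$ differs from $-\lambda\Phi_w(t)$ by $O\{(\lambda t+\lambda^2t^2)/n\}$. Both have real part at most $-\eta\lambda t$ on $[0,\varepsilon]$. Therefore (2.2) gives
$$\log\lambda-EG(Y)=\operatorname{Re}\int_0^\varepsilon\big[e^{-ct-\lambda\Phi_w(t)}-e^{-\lambda t}\big]\frac{dt}t+O(n^{-1}+e^{-\eta\lambda}).\tag{3.1}$$
In particular, the bias at the uniform density is $\operatorname{Re}D(\lambda)+O(n^{-1}+e^{-\eta\lambda})$, where
$$D(y)=\int_0^\varepsilon\big[e^{-ct-y\Phi(t)}-e^{-yt}\big]\frac{dt}t .$$
The integrand is $O\{(1+yt)e^{-\eta yt}\}$, so $D(y)\to0$ as $y\to\infty$.

Define
$$\Delta(t)=\Phi'(t)-e^{-ct}\Phi(t)/t .$$
This function is analytic near zero and $\Delta(0)=0$. Its coefficient of $t^j$ depends only on $c,K_1,\dots,K_{j+1}$. Since $\int_0^\varepsilon\Phi'e^{-y\Phi}dt=(1-e^{-y\Phi(\varepsilon)})/y$, differentiation of $D$ gives
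$$D'(y)=\int_0^\varepsilon\Delta(t)e^{-y\Phi(t)}dt+O(e^{-\eta y}).$$
Using $\Phi(t)=t+O(t^2)$ and integrating from $y$ to infinity, we obtain
$$D(y)=\begin{cases}-\beta\,(j-1)!\,y^{-j}+O(y^{-j-1}),&\text{if }\Delta(t)=\beta t^j+O(t^{j+1}),\\ O(e^{-\eta y}),&\text{if }\Delta\equiv0.\end{cases}\tag{3.2}$$
Thus every power of $1/y$ disappears from $D$ if and only if
$$t\,\Phi'(t)=e^{-ct}\,\Phi(t).\tag{3.3}$$
We call a kernel *balanced* if it satisfies (3.3).

The first term in (3.2) is $(K_2/2-c)/y$, and its vanishing is condition (4.4) of Joe (1989). When $K_2=2c$, the next term is $(3c^2/2-K_3/3)/y^2$. Formula (4.2) of that paper has the coefficient $c^2/2-K_3/3$ instead. The difference, $3K_2^2/4-cK_2=c^2$, comes from terms of fourth order in the empirical process, which are left in the remainder there. The second condition is therefore $K_3=\frac98K_2^2$ rather than $K_3=\frac38K_2^2$. It is compatible with the inequality $K_3\ge K_2^2$ that holds for densities.

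**A nonnegative kernel.** Dickman's function $\rho$ is the continuous function with $\rho=1$ on $[0,1]$ and $u\rho'(u)=-\rho(u-1)$ for $u>1$. It is positive and strictly decreasing on $[1,\infty)$. It satisfies $\rho(u)\le1/\Gamma(u+1)$ and $\int_0^\infty\rho=e^\gamma$, where $\gamma$ is Euler's constant (Tenenbaum (1995), Chapter III.5).

Let $\rho^{-1}:(0,1]\to[1,\infty)$ be its inverse, and let $U=[-\frac12,\frac12]^p$. Define
$$k_D(v)=e^{-\gamma}\rho^{-1}\Big(\Big|\sqrt{1-3v_1^2}-3|v_1|\Big|\Big),\qquad v\in U.\tag{3.4}$$
Set $k_D=0$ outside $U$ and on the null set where $v_1^2=1/12$. This kernel is even, and is continuous at the origin with $k_D(0)=e^{-\gamma}$. It is the product of a bimodal density in $v_1$ and uniform densities in the other coordinates.

**THEOREM 3.1.** (i) *The function $k_D$ is a probability density that satisfies Assumption B and is balanced. For every polynomial $q$ of degree at most three,*
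$$\int(1-e^{-tk_D})\,q\,d\mu=\Phi(t)\int_Uq\,d\mu.\tag{3.5}$$

(ii) *A real kernel satisfying Assumption B is balanced if and only if $c>0$, $k\ge0$ almost everywhere, and*
$$\mu\{k>y\}=e^{-\gamma}c^{-1}\rho(y/c),\qquad y>0.$$

PROOF. (i) Let $\tau(v)$ be the argument of $\rho^{-1}$ in (3.4). The function $\sqrt{1-3x^2}-3x$ decreases from $1$ to $-1$ on $[0,\frac12]$. Solving a quadratic equation shows that, for $0\le z\le1$, we have $\tau(v)\le z$ exactly when $|v_1|$ lies in the interval with centre $\sqrt{12-3z^2}/12$ and half-length $z/4$. The mean of $x^2$ over this interval is
$$\frac{12-3z^2}{144}+\frac{z^2}{48}=\frac1{12}.$$
Hence, for $v$ uniform on $U$, the variable $\tau$ is uniform on $[0,1]$ and $E(v_1^2\mid\tau)=Ev_1^2$. The odd conditional moments of $v_1$ vanish, and the other coordinates are independent of $v_1$. So $E\{q(v)\mid\tau\}=Eq(v)$ for $q$ of degree at most three, which proves (3.5).

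With $c=e^{-\gamma}$, the variable $W=k_D(v)$ satisfies $P(W>y)=\rho(y/c)$. Thus $EW=1$, and $W$ has all exponential moments. By the defining equation of $\rho$, the density of $W$ is $\rho(y/c-1)/y$ for $y>c$. Therefore
$$\Phi'(t)=E\,We^{-tW}=e^{-ct}\int_0^\infty e^{-ty}\rho(y/c)\,dy=e^{-ct}\Phi(t)/t .$$

(ii) The stated distribution of values is that of the rescaled version of $k_D$ whose value at zero is $c$. Rescaling preserves (3.3), so the condition is sufficient.

Conversely, (3.3) gives $c=K_2/2>0$. It also gives $(\log\{\Phi(t)/t\})'=(e^{-ct}-1)/t$, which together with $\Phi'(0)=1$ determines $\Phi$. Now $-\Phi''$ is the Laplace transform of the image under $k$ of the finite positive measure $k^2d\mu$. This transform is finite near zero, so it determines the image measure. It therefore determines the distribution of the nonzero values of $k$. ∎

Equation (3.3) has a simple interpretation. It says that $e^{-ct}dt/t=d\Phi/\Phi$. So for independent copies $W_i$ of $W$, Frullani's formula gives
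$$E\log(e^{-\gamma}+W_1+\dots+W_N)=-\gamma+\int_0^1\frac{1-(1-z)^N}z\,dz=\psi(N+1),$$
where $\psi$ is the digamma function. On average, the kernel replaces the logarithm of a count by its digamma function. This is the classical correction for counts; see Grassberger (1988).

**Kernels of higher order.** Fix an integer $\ell\ge2$. On any bounded Borel set $A=-A$ of positive measure there is an even function $\tau_A:A\to[0,1]$ such that
$$\int_A\chi(\tau_A)\,q\,d\mu=\int_0^1\chi(z)\,dz\int_Aq\,d\mu\tag{3.6}$$
for all bounded Borel $\chi$ and all polynomials $q$ of degree less than $\ell$.

To see this, recall Lyapunov's theorem that an atomless finite-dimensional vector measure has convex range (Rudin (1991), Theorem 5.5). It splits $A\cap\{v_1>0\}$ into two sets on which these polynomials have equal integrals. Split each part again, continue indefinitely, and take the successive choices as the binary digits of $\tau_A$. Extend $\tau_A$ evenly. Then $\tau_A$ is uniformly distributed, and (3.6) holds for indicators of dyadic intervals, hence for all $\chi$.

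*The complex kernel $k_C$.* Let
$$b=\sum_{i=1}^\ell(-1)^{i+1}\binom\ell i\,i^{-p}\,1_{iU}.\tag{3.7}$$
Then $\int bq=q(0)$ for $\deg q<\ell$, and $b$ is constant on each shell $A=iU\setminus(i-1)U$.

Let $\vartheta$ be the quantile function of the density $(1+\cos x)/(2\pi)$ on $[0,2\pi]$. On each shell put $k_C=2b\exp\{\mathrm i\vartheta(\tau_A)\}$, and set $k_C(0)=0$. The $r$-th moment of $2e^{\mathrm i\vartheta}$ is one for $r=1$ and zero for $r\ge2$. So (3.6) gives
$$\int(1-e^{-tk_C})\,q\,d\mu=t\int bq\,d\mu,\qquad\deg q<\ell.\tag{3.8}$$
In particular $\Phi(t)=t$, and $k_C$ is balanced. The use of imaginary noise to cancel the bias caused by real noise appears, for a normal mean, in Stefanski (1989).

*The real kernel $k_R$.* By Theorem 3.1, a real kernel with vanishing second moments cannot be balanced. It can, however, satisfy $\Delta(t)=O(t^m)$ for any prescribed $m\ge2$.

Choose bounded real functions $\chi_\beta$ on $2U\setminus U$ that are biorthogonal to the monomials $v^\beta$, $|\beta|<\ell$. For $T\ge1$, let $k_1$ be the even part of
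$$-\sum_{1\le|\beta|<\ell}\Big(\int_Ux^\beta dx\Big)\,T^{-p-|\beta|}\chi_\beta(v/T).$$
Then $k_1$ vanishes on $U$, $\int k_1=0$, and $\int(1_U+k_1)q=q(0)$ for $\deg q<\ell$. Also $\int k_1^r\to0$ as $T\to\infty$, for each $r$.

The vector $(EW,\dots,EW^m)$ is interior to the convex hull of the curve $(y,\dots,y^m)$, $y\in\mathbb R$. Otherwise a supporting hyperplane would give a nonzero polynomial vanishing at $W$ almost surely, although $W$ has a density. For a large fixed $T$ there is consequently a finitely supported law with moments $EW^r-\int k_1^r$, $r=1,\dots,m$.

Let $\chi$ be the quantile function of this law. Put $k_R=\chi(\tau_U)1_U+k_1$ away from the origin, and $k_R(0)=e^{-\gamma}$. This kernel is bounded and even, and it has the same $c,K_1,\dots,K_m$ as $k_D$. Hence
$$\Delta(t)=O(t^m),\qquad\int k_Rq\,d\mu=q(0)\quad(\deg q<\ell).\tag{3.9}$$

## 4. Estimation of the entropy with the kernels of Section 3

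**THEOREM 4.1.** *Suppose Assumption A holds. If $k=k_D$ and $s\le2$, or if $k=k_C$ and $\ell>2s$, then for small $h$ and large $\lambda=nh^p$,*
$$\sup_{\mathcal F}\{E(\hat I-I^*)^2\}^{1/2}\le C\{h^{2s}+(n\lambda)^{-1/2}+e^{-\eta\lambda}\}.\tag{4.1}$$
*If $k=k_R$, $s\ge2$ and $\ell>2s$, the same bound holds with $C(h^2/\lambda+\lambda^{-m})$ added.*

PROOF. Let $b=1_U$ for $k_D$, let $b$ be (3.7) for $k_C$, and let $b=k_R$ for $k_R$. Put $\bar f=b_h*f$. In each case $\bar f$ is real, $\int\bar f=1$ and $\|\bar f\|_{(s)}\le C$. Taylor's theorem gives
$$\|\bar f-f\|_\infty+\|k_h*f-f\|_\infty\le Ch^s.\tag{4.2}$$

*The bias.* For $w(v)=f(x-hv)$, write
$$\Phi_w(t)=\Phi(t)\bar f(x)+e_t(x),\qquad e_t=(j_t)_h*f,\qquad j_t=1-e^{-tk}-\Phi(t)b .$$
The mean of $\hat I$ is the integral of (3.1) against $f(x)\,dx$.

First omit $e_t$. The integral in (3.1) then equals $D(\lambda\bar f(x))-\log\bar f(x)+O(e^{-\eta\lambda})$. By (3.2), the term $D$ is $O(e^{-\eta\lambda})$ for $k_D$ and $k_C$, and $O(\lambda^{-m})$ for $k_R$. Since $\int(\bar f-f)=0$, (4.2) gives
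$$-\int f\log\bar f=I(f)+O(h^{2s}).$$

It remains to bound the effect of $e_t$, which is at most
$$C\int_0^\varepsilon\Big|\int f\,e^{-\lambda\Phi(t)\bar f}\,(e^{-\lambda e_t}-1)\,d\mu\Big|\,\frac{dt}t.\tag{4.3}$$

For $k_D$ and $k_C$ we have $\|j_t\|_1\le Ct$, and Lemma 2.2 applies to $j_t$ by (3.5) and (3.8). In particular $\|e_t\|_\infty\le Cth^s$. Replacing $e^{-\lambda e_t}-1$ by $-\lambda e_t$ therefore changes the inner integral by $O(\lambda^2t^2h^{2s}e^{-\eta\lambda t})$. The chain rule gives
$$\|fe^{-\lambda\Phi(t)\bar f}\|_{(s)}\le C(1+\lambda t)^{\lceil s\rceil}e^{-\lambda t/(4M)}\le Ce^{-\eta\lambda t}.$$
By the second bound of Lemma 2.2, the linear term is $O(\lambda th^{2s}e^{-\eta\lambda t})$. So (4.3) is $O(h^{2s})$.

For $k_R$, the function $j_t$ is even, has integral zero, and satisfies $\|j_t\|_1\le Ct^2$. Since $s\ge2$, it follows that $\|e_t\|_\infty\le Ct^2h^2$. So (4.3) is at most $C\int_0^\infty\lambda th^2e^{-\eta\lambda t}dt=O(h^2/\lambda)$.

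We have shown that
$$E\hat I-I=O(h^{2s}+n^{-1}+e^{-\eta\lambda}),\tag{4.4}$$
with the additional terms $O(h^2/\lambda+\lambda^{-m})$ for $k_R$.

*The variance.* Let $\phi$ be a smooth, compactly supported real function on $\mathbb C$ that equals $-\log|z|$ within distance $1/(2M)$ of $[1/M,M]$. Put
$$Z=n^{-1}\sum_i\{\phi(\hat f(X_i))-\phi(f(X_i))\}.$$
By (4.2) and Bernstein's inequality, the event $|\hat f(X_i)-f(X_i)|>1/(2M)$ has probability at most $Ce^{-\eta\lambda}$. The $i$-th summands of $Z$ and $\hat I-I^*$ agree outside this event, and always differ by at most $C+\log\lambda+|\hat f(X_i)|$. Hence
$$E(\hat I-I^*-Z)^2\le Ce^{-\eta\lambda}.$$

As in Kandasamy et al. (2015), we use the Efron–Stein inequality. By symmetry it gives $\operatorname{Var}Z\le nE(Z-Z')^2$ for any function $Z'$ of $X_2,\dots,X_n$. For $i\ge2$, let
$$\zeta_i=n^{-1}k_h(X_i-X_1),\qquad\hat f_i=\hat f(X_i)-\zeta_i,\qquad d_i=|\hat f_i-f(X_i)|.$$
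The variables $\hat f_i$ and $d_i$ do not involve $X_1$. Take $nZ'=\sum_{i\ge2}\{\phi(\hat f_i)-\phi(f(X_i))\}-1$. Since the gradient of $\phi$ is Lipschitz,
$$n(Z-Z')=\{\phi(\hat f(X_1))-\phi(f(X_1))\}+\Big\{1-\operatorname{Re}\sum_{i\ge2}\frac{\zeta_i}{f(X_i)}\Big\}+O\Big(\sum_{i\ge2}|\zeta_i|d_i+\sum_{i\ge2}|\zeta_i|^2\Big).$$

Put $\sigma=h^s+\lambda^{-1/2}$. Rosenthal's inequality and (4.2) give
$$E|\hat f(X_1)-f(X_1)|^4+Ed_2^4\le C\sigma^4,\qquad E\Big(\sum|\zeta_i|\Big)^3\le C,\qquad E\Big(\sum|\zeta_i|^2\Big)^2\le C\lambda^{-2}.$$
The first term in braces thus has second moment $O(\sigma^2)$. Given $X_1$, the second has mean $1/n$ and variance $O(1/\lambda)$. Finally, Hölder's inequality gives
$$E\Big(\sum|\zeta_i|d_i\Big)^2\le\Big\{E\Big(\sum|\zeta_i|\Big)^3\Big\}^{1/2}\Big\{E\sum|\zeta_i|d_i^4\Big\}^{1/2}\le C\sigma^2,$$
where in the last expectation we integrate over $X_1$ first.

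Therefore $\operatorname{Var}Z\le C(h^{2s}+\lambda^{-1})/n$. The theorem follows from this and (4.4), because $h^sn^{-1/2}\le h^{2s}+n^{-1}$ and $n^{-1}\le(n\lambda)^{-1/2}$. ∎

Two bandwidths are of interest in (4.1). If $s>p/4$, the choice $h=n^{-2/(4s+p)}$ makes the bound $O(n^{-4s/(4s+p)})$. For $k_D$ and $s=2$, this is the order of bandwidth proposed by Joe, and the square of the bound has the order $n^{-16/(p+8)}$ of his second term. It is now obtained for $p\le7$ and with two derivatives. The choice
$$h=\{(\log n)^2/n\}^{1/p}\tag{4.5}$$
involves neither $s$ nor $M$, and makes the bound $O[\{(\log n)^2/n\}^{2s/p}]+o(n^{-1/2})$.

The cancellation does not depend on periodicity. In the setting of Joe (1989) it takes the following form.

**COROLLARY 4.1.** *Let $f$ be a density on $\mathbb R^p$ with four continuous derivatives, and let $S$ be a bounded Borel set with $\inf_Sf>0$. Let $\hat I_S=-n^{-1}\sum_{X_i\in S}\log\hat f(X_i)$, with $k=k_D$. As $h\to0$ and $\lambda\to\infty$,*
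$$E\hat I_S=-\int_Sf\log f\,d\mu-\frac{h^2}{24}\int_S\operatorname{tr}f''\,d\mu+O(h^4+n^{-1}+e^{-\eta\lambda}),$$
*and $\operatorname{Var}\hat I_S=O(n^{-1}+e^{-\eta\lambda})$. If $\int_S\operatorname{tr}f''\,d\mu=0$ and $p\le7$, the bandwidth (4.5) gives mean squared error $O(n^{-1})$.*

PROOF. On a neighbourhood of $S$, the density is bounded below and its derivatives up to order four are bounded. So (3.1) holds uniformly for $x\in S$. By (3.5) and Taylor's theorem, $e_t=O(th^4)$ on $S$. Hence (4.3), with the inner integral over $S$, is $O(h^4)$. Also $\bar f=f+h^2\operatorname{tr}f''/24+O(h^4)$ on $S$. This gives the mean.

For the variance, replace $-\log$ by a function $\phi$ as before. Deleting $X_1$ then changes the statistic by at most $Cn^{-1}(1+\sum_{i\ge2}|\zeta_i|1_S(X_i))$. This has second moment $O(n^{-2})$, and the Efron–Stein inequality applies. ∎

## 5. Estimation of the entropy with an arbitrary kernel

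We return to the torus and let $k$ be any kernel satisfying Assumption B. The lower bounds use the densities
$$f(x)=g(\omega x_1),\qquad g(\theta)=1+\alpha\cos2\pi\theta,\qquad\omega=1,2,\dots,$$
with $|\alpha|\le\alpha_0=1/(4\|k\|_1)$. These belong to $\mathcal F$ when $|\alpha|\omega^s$ is below a positive constant. Taking differences in $\alpha$ or $\omega$ will isolate individual bias terms and so exclude cancellation between them.

For real $u$, let $Y$ be as in Section 2 with $w(v)=g(\theta-uv_1)$, and define
$$\Psi(\alpha,u)=\int_0^1g(\theta)\{\log\lambda-EG(Y)+\log g(\theta)\}\,d\theta .$$
The bias of $\hat I$ at the density $g(\omega x_1)$ is exactly $\Psi(\alpha,\omega h)$. Put $g_r(\theta)=\int k(v)^rg(\theta-uv_1)\,dv$, so that $|g_1-1|\le1/4$, and let
$$Q_0(\alpha,u)=\int_0^1g\log\frac g{|g_1|}\,d\theta,\qquad Q_1(\alpha,u)=\operatorname{Re}\int_0^1g\Big(\frac{g_2}{2g_1^2}-\frac c{g_1}\Big)d\theta .$$
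The next lemma is Joe's first order expansion, with a remainder that can be differentiated.

**LEMMA 5.1.** *Fix $u_0>0$. The function $\Psi-Q_0-Q_1/\lambda-1/(2n)$ and its partial derivatives up to order four are $O(\lambda^{-2})$, uniformly for $|\alpha|\le\alpha_0$ and $0\le u\le u_0$.*

PROOF. Write $O^*$ for a bound that holds, uniformly in $\theta$, for a quantity and for its derivatives in $(\alpha,u)$ up to order four.

If the trials produce $N$ points $v^{(1)},\dots,v^{(N)}$, the likelihood is proportional to
$$\Big(1-h^p\int_Vw\Big)^{n-1-N}\prod_iw(v^{(i)}).$$
The derivatives of its logarithm are $O(N+\lambda)$, and $EN^8\le C\lambda^8$. Differentiation under the expectation, the Cauchy–Schwarz inequality and Lemma 2.1 give $ER(Y)=O^*(e^{-\eta\lambda})$.

In the integral in (2.2), substitute $t=y/\lambda$. We have $\Phi_w(t)=tg_1-t^2g_2/2+O^*(t^3)$ and $\lambda\le n$. Hence $e^{-ct}\{1-h^p\Phi_w(t)\}^{n-1}=e^{-yg_1+H}$, where
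$$H=\frac{y^2g_2/2-cy}\lambda+\frac{yg_1-y^2g_1^2/2}n+O^*\Big(\frac{y^2+y^3}{\lambda^2}\Big).$$
For $0\le y\le\varepsilon\lambda$, both $-yg_1$ and $-yg_1+H$ have real part at most $-\eta y$. Consequently
$$e^{-yg_1+H}-e^{-yg_1}(1+H)=H^2\int_0^1(1-z)e^{-yg_1+zH}dz=O^*(\lambda^{-2}y^2e^{-\eta y}).$$
Now integrate against $dy/y$. Extending the integrals of the explicit terms to infinity costs $O^*(e^{-\eta\lambda})$. The result is
$$\log\lambda-EG(Y)=-\log|g_1|+\frac1\lambda\operatorname{Re}\Big(\frac{g_2}{2g_1^2}-\frac c{g_1}\Big)+\frac1{2n}+O^*(\lambda^{-2}).$$
Multiplying by $g$ and integrating over $\theta$ completes the proof. ∎

Let $B_n=\sup_{\mathcal F}|E\hat I-I|$ and $\nu_j=\int v_1^jk(v)\,dv$.

**THEOREM 5.1.** *Suppose Assumptions A, B and C hold.*

(i) *For every kernel, $n^{2s/p}B_n\to\infty$.*

(ii) *If $k$ is real and $(\nu_1,\nu_2)\ne(0,0)$, then $n^{4/p}B_n\to\infty$. This includes every nonnegative kernel.*

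(iii) *If $k$ is real, $\nu_1=\nu_2=0$ and $p\ge2$, then $\liminf n^{2s/(2s+p-2)}B_n>0$.*

PROOF. By passing to subsequences, we may assume that $\lambda\to\lambda_*\in[0,\infty]$. We first show that $B_n$ stays away from zero if $\lambda_*<\infty$. If $\lambda_*=0$, this is immediate from $\hat I\le\log(\lambda/\delta)\to-\infty$.

Suppose that $0<\lambda_*<\infty$, and fix $f\in\mathcal F$. Given $X_1=x$, the law of $\lambda\hat f(X_1)-c$ converges in total variation to a compound Poisson law. The conditional second moments of $G(\lambda\hat f(X_1))$ are uniformly bounded. So its conditional mean tends to $P(\lambda_*f(x))$, where
$$P(y)=e^{-y\mu(V)}\sum_{N\ge0}\frac{y^N}{N!}\int_{V^N}G\Big(c+\sum_{i=1}^Nk(v^{(i)})\Big)\,dv^{(1)}\cdots dv^{(N)}.$$
The $N$-th integral is $O\{(N+1)\mu(V)^N\}$, so $P$ is entire. The bias tends to $\int\Lambda(f)\,d\mu$, where $\Lambda(t)=t\log(\lambda_*t)-tP(\lambda_*t)$.

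Suppose this limit vanished at $f=1+\alpha\cos2\pi x_1$ for all small $\alpha$. Then all even derivatives of $\Lambda$ at $1$ would vanish, so $\Lambda''(1+z)+\Lambda''(1-z)=0$ near $z=0$. This is impossible, since the left side is $2/(1-z^2)$ plus an entire function. Hence $\liminf B_n>0$.

All three assertions therefore hold when $\lambda_*<\infty$. From now on $\lambda\to\infty$.

(i) Put $z_\pm(u)=\int k(v)e^{\mp2\pi\mathrm iuv_1}dv$. By the Riemann–Lebesgue lemma there is $u_*>0$ such that $|z_\pm(u)|\le1/4$ for $u\ge u_*$. For such $u$, expansion of the logarithms gives
$$\partial_\alpha^2Q_0(0,u)=\tfrac12\operatorname{Re}\{(1-z_+)(1-z_-)\}\ge7/32.$$
Take $\omega=\lceil u_*/h\rceil$ and $u=\omega h$. Take $\alpha=\eta h^s$, with $\eta$ so small that the densities with amplitudes $\pm\alpha$ lie in $\mathcal F$. By Lemma 5.1, for large $n$,
$$4B_n\ge\Psi(\alpha,u)-2\Psi(0,u)+\Psi(-\alpha,u)\ge\alpha^2/8 .$$
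Thus
$$B_n\ge\eta h^{2s}=\eta(\lambda/n)^{2s/p},\tag{5.1}$$
which proves (i).

For the other two parts, fix $\alpha>0$ so small that the densities with $\omega=1,\dots,5$ lie in $\mathcal F$. Since $k$ is real, $g_1$ is a positive probability density on $[0,1]$. Hence $Q_0\ge0$, and
$$Q_0=\tfrac12\int_0^1\frac{(g_1-g)^2}g\,d\theta+O(\|g_1-g\|_\infty^3).$$

(ii) Let $j\in\{1,2\}$ be the first index with $\nu_j\ne0$. Then $g_1=g+(-u)^j\nu_jg^{(j)}/j!+O(u^{j+1})$, so $\partial_u^{2j}Q_0(\alpha,0)>0$.

The difference of order $2j$ of $\Psi(\alpha,\cdot)$ at the points $h,2h,\dots,(2j+1)h$ is at most $16B_n$ in absolute value. By the mean value theorem and Lemma 5.1, it equals $h^{2j}\{\partial_u^{2j}Q_0(\alpha,0)+o(1)\}$. Therefore $B_n\ge\eta h^4=\eta(\lambda/n)^{4/p}$.

(iii) Here $g_1=g+O(u^3)$, so $Q_1=\frac12\int_0^1(g_2/g)\,d\theta-c+O(u^3)$. Integration by parts gives $\int g''/g=\int(g'/g)^2$, and hence
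$$\partial_u^2Q_1(\alpha,0)=\tfrac12\int v_1^2k(v)^2dv\int_0^1(g'/g)^2d\theta>0.\tag{5.2}$$
The function $Q_0(\alpha,\cdot)$ is real analytic, nonnegative and zero at $u=0$. It is therefore convex near zero. By Lemma 5.1, for large $n$,
$$4B_n\ge\Psi(\alpha,h)-2\Psi(\alpha,2h)+\Psi(\alpha,3h)\ge\eta h^2/\lambda .$$
Together with (5.1), this gives
$$B_n\ge\eta\max(h^{2s},n^{-1}h^{2-p})\ge\eta\,n^{-2s/(2s+p-2)}.\qquad∎$$

For a given type of kernel, define the *best exponent* as the supremum of the numbers $\kappa$ such that
$$\sup_{\mathcal F}\{E(\hat I-I)^2\}^{1/2}=O(n^{-\kappa})$$
for some kernel of that type and some sequence of bandwidths.

**THEOREM 5.2.** *Consider the estimator (2.1) under Assumptions A, B and C.*

(i) *Let $p\le7$. For each of the three types of kernel (nonnegative, real and complex), the best exponent is $\min(1/2,2s/p)$, and efficiency is attainable if and only if $s>p/4$. It is then attained by the kernel (3.4) with the bandwidth (4.5).*

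(ii) *Let $p\ge8$. The best exponents and the conditions for efficiency are those in Table 1. For every nonnegative kernel, $n\sup_{\mathcal F}E(\hat I-I)^2\to\infty$.*

Table 1. The estimator (2.1) in dimension $p\ge8$.

| Kernel | Best exponent | Efficiency is attainable |
|---|---|---|
| nonnegative | $\min\{\frac{2s}p,\frac4p\}$ | for no $s$ |
| real | $\min\{\frac12,\frac{2s}p,\max(\frac4p,\frac{2s}{2s+p-2})\}$ | if and only if $s>\frac p2-1$ |
| complex | $\min\{\frac12,\frac{2s}p\}$ | if and only if $s>\frac p4$ |

PROOF. We have $EI^*=I$ and $\operatorname{Var}I^*\le C/n$. The positive assertions follow from three applications of Theorem 4.1.

- Use $k_D$ with the bandwidth (4.5), and with $\min(s,2)$ in place of $s$.
- Use $k_C$ with $\ell>2s$ and the bandwidth (4.5).
- For $p\ge8$ and $s>2$, use $k_R$ with $\ell>2s$ and $h=n^{-1/(2s+p-2)}$. Then $\lambda$ is a positive power of $n$, so $m$ can be chosen with $\lambda^{-m}\le n^{-1}$. The bound becomes $O(n^{-2s/(2s+p-2)})+o(n^{-1/2})$.

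Conversely, the maximal root mean squared error is at least $B_n$, and efficiency implies $n^{1/2}B_n\to0$. So Theorem 5.1 gives all the negative assertions except that no exponent exceeds $1/2$. That follows from the standard two-point bound, applied to $1+\alpha\cos2\pi x_1$ at a small fixed $\alpha>0$ and at $\alpha+n^{-1/2}$. ∎

## 6. Discussion

The powers of $(nh^p)^{-1}$ in the bias of $\hat I$ can all be removed by a probability density. The limits in Table 1 come from two other quantities. For a nonnegative kernel, $\int v_1^2k>0$ forces a worst-case bias of order at least $h^4$. For a real kernel of higher order, $\int v_1^2k^2>0$ forces one of order at least $h^2/(nh^p)$, through (5.2). A complex kernel can make both integrals vanish.

This explains why the smoothness threshold for real kernels jumps from $7/4$ at $p=7$ to $3$ at $p=8$. With the four derivatives assumed by Joe, efficiency on the torus is attainable for $p\le7$, $p\le9$ and $p\le15$ with nonnegative, real and complex kernels, respectively.

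The lower bounds concern the estimator (2.1) with a fixed kernel and a nonrandom scalar bandwidth. They do not cover kernels whose shape changes with $n$, or bandwidths chosen from the data. For $s<p/4$, the exponent $2s/p$ is smaller than the exponent $4s/(4s+p)$ in the lower bound of Birgé and Massart (1995), and no optimality among all estimators is claimed there. The results are asymptotic, and the behaviour of the kernel (3.4) in small samples has not been examined.
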